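\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}

\title{The Complexity of the Critical Penalty in Minimax Linear Quadratic Control with Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein minimax controller of Kim and Yang needs a penalty parameter for which a Riccati recursion, started at the terminal weight, is feasible on every horizon. They suggest locating the critical penalty by binary search. We determine how the time needed to compute it depends on the relative accuracy $\eps$, up to polynomial factors in the size of the rational data, which include the terminal weight. For stabilizable and observable plants, we give an algorithm with running time $2^{O(1/\sqrt{\eps})}$ and show that $2^{o(1/\sqrt{\eps})}$ would contradict the Exponential Time Hypothesis. If the search is limited to penalties that also meet the semidefiniteness condition of Kim and Yang, the time drops to $\eps^{-2}$ up to logarithms, and the exponent $2$ is optimal under the Strong Exponential Time Hypothesis. Without observability, approximation within any constant factor is NP-hard. The results carry over to the best all-time level of an $H_\infty$-filter with a prescribed initial uncertainty.
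\end{abstract}

\section{Introduction}

A controller designed from a few disturbance samples has to tolerate errors in their empirical distribution. Kim and Yang~\cite{KY} achieve this by letting an opponent change the distribution at a price of $\lambda$ times the squared Wasserstein distance. Their game is solved by a Riccati recursion, provided that $\lambda$ satisfies a matrix inequality at each stage. The infinite-horizon results assume this inequality for all horizons, and the guaranteed cost is minimized over the penalties for which it holds. The design therefore depends on a \emph{critical penalty}, for which binary search is proposed in~\cite[Section 4.2]{KY}. Each step of that search asks about infinitely many Riccati iterates. This paper examines how efficient any method for the task can be.

The same feasibility question is an old one in $H_\infty$ and risk-sensitive filtering, where the recursion starts at the initial error covariance~\cite{HSK}. The usual answers are sufficient conditions on the initial matrix. Bolzern, Colaneri and De Nicolao~\cite{BCD} and Levy and Zorzi~\cite[Lemma 5.2]{LZ} require it to lie below a suitably constructed bound. For the Wasserstein problem, Wu and Ji~\cite[Remark 4]{WJ} recently gave a horizon-independent test when the iterates increase and the semidefiniteness condition of~\cite{KY} holds. For a general initial matrix, we know of no earlier complexity lower bound, and of no algorithm that reaches every fixed relative accuracy in polynomial time. The closest hardness results concern linear recurrence sequences~\cite{BP,OW}. They address exact questions, whereas a change in $\lambda$ alters the recursion itself and can erase a violation that occurs at a late stage.

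We prove matching upper and lower bounds in terms of the relative accuracy $\eps$, for rational plants of bit length $L$ whose terminal weight is part of the input. Suppose first that the plant is stabilizable and observable. Among the penalties that satisfy the semidefiniteness condition~\cite[Assumption 3]{KY}, the critical one can be found in time $\eps^{-2}\poly(L,\log(1/\eps))$. Under the Strong Exponential Time Hypothesis (SETH), the exponent cannot be lowered, even with one input and one disturbance. The $\log(1/\eps)$ dependence that one expects of binary search is impossible unless $\mathrm P=\mathrm{NP}$.

Our main result concerns the critical penalty of the same class of plants when the semidefiniteness condition is dropped. It can be computed in time $2^{O(1/\sqrt\eps)}\poly(L)$, and the order of the exponent is optimal under the Exponential Time Hypothesis (ETH). Both bounds reflect one phenomenon. Near horizon $T$, a terminal weight can make the required penalty oscillate by a relative amount of order $1/\log^2T$, and by no more if $T$ is large compared with $L$. The example is a chain of unstable subsystems with geometrically spaced time constants. The converse uses a polynomial filter that removes the slow modes of an extremal trajectory and has an almost real frequency response. Finally, if observability is dropped as well, approximation within a factor $2^{L^{1-c}}$ is NP-hard for every $c>0$.

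\section{Problem Formulations}

We write $\|\cdot\|$ for Euclidean, $\ell^2$ and operator norms. For $P\succeq0$, let
\[
|q|_P^2:=\min\{\|v\|^2 \mid P^{1/2}v=q\}.
\]
This equals $q^\top P^{-1}q$ if $P\succ0$, and it is $+\infty$ outside the range of $P$.

\subsection{Admissible Penalties}

A \emph{plant} consists of a system and a cost,
\[
x_{t+1}=Ax_t+Bu_t+\Xi w_t,\qquad
C_T:=x_T^\top Q_fx_T+\sum_{t=0}^{T-1}(x_t^\top Qx_t+u_t^\top Ru_t),
\]
where $x_t\in\mathbb R^n$, $Q,Q_f\succeq0$, $R\succ0$ and $\Xi\ne0$. In~\cite{KY}, the opponent selects the distribution $\mu_t$ of $w_t$ and pays $\lambda W_2(\mu_t,\nu)^2$, where $\nu$ is the empirical distribution. With $s$ stages remaining, the quadratic part $P_s$ of the value function satisfies
\begin{equation}\label{ric}
P_0=Q_f,\qquad P_{s+1}=Q+A^\top(I+P_s\Phi)^{-1}P_sA,\qquad
\Phi:=BR^{-1}B^\top-\frac1\lambda\Xi\Xi^\top .
\end{equation}
We call $\lambda>0$ \emph{$T$-admissible} if
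\begin{equation}\label{adm}
\lambda I\succ\Xi^\top P_s\Xi,\qquad s=0,\dots,T-1,
\end{equation}
and \emph{admissible} if this holds for every $T$. This is Assumption 1 of~\cite{KY}. Let $\hat\lambda(T)$ be the infimum of the $T$-admissible penalties. Following~\cite[Section 4.2]{KY}, define
\[
\hat\lambda_1:=\inf\{\lambda>0\mid\Phi\succeq0\},\qquad
\hat\lambda_2:=\inf\{\lambda\mid\lambda\text{ is admissible}\},\qquad
\hat\lambda_\infty:=\max\{\hat\lambda_1,\hat\lambda_2\}.
\]
The \emph{critical penalty} is $\hat\lambda_2$. The number $\hat\lambda_1$ is finite exactly when $\ran\Xi\subset\ran B$.

\begin{assumption}\label{ass}
$(A,B)$ is stabilizable and $(A,Q^{1/2})$ is observable.
\end{assumption}

For $\lambda>\hat\lambda_1$ we have $\ran\Phi=\ran B$. Hence, under Assumption~\ref{ass}, every $\lambda>\hat\lambda_\infty$ satisfies Assumptions 1, 3 and 4 of~\cite{KY}. The optimized guaranteed cost for a Wasserstein ball of radius $\theta$ is then $\inf_{\lambda>\hat\lambda_\infty}[\lambda\theta^2+\rho(\lambda)]$, where $\rho(\lambda)$ is the average cost of the penalized game. If $\nu=\delta_0$, then $\rho\equiv0$ and this infimum is $\theta^2\hat\lambda_\infty$. Lower bounds for computing $\hat\lambda_\infty$ thus apply to the optimized guaranteed cost too.

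\subsection{Computational Model}

In statements about running time, the plant is rational with total bit length $L$, and time means bit operations. An \emph{$\eps$-approximation} of $\lambda$, for rational $\eps\in(0,1]$, is a rational number within $\eps\lambda$ of $\lambda$. ETH asserts that, for some $c>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{cN})$. SETH asserts that for each $c>0$ there is an $\ell$ such that $\ell$-SAT cannot be solved in time $O(2^{(1-c)N})$~\cite{IP}.

Our reductions start from the following problem. A \emph{clock} is a list of moduli $q_1,\dots,q_g$ and sets $S_i\subset\mathbb Z_{q_i}$. An integer $t$ is a \emph{solution} if $t\bmod q_i\in S_i$ for all $i$. The clock has dimension $d:=\sum_iq_i$ and period $M:=\operatorname{lcm}(q_1,\dots,q_g)$. On $\mathbb R^d$, with orthonormal basis $e_{i,r}$, $r\in\mathbb Z_{q_i}$, let $Ue_{i,r}:=e_{i,r+1}$ and $a:=\sum_ie_{i,0}$. Let $W$ be the orthogonal projection onto the span of the $e_{i,r}$ with $r\in S_i$. Then $U$ is orthogonal, $\|a\|^2=g$, and
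\begin{equation}\label{clock}
\|(I-W)U^ta\|^2=\#\{i\mid t\bmod q_i\notin S_i\}.
\end{equation}
The next lemma is the Chinese remainder encoding of Stockmeyer and Meyer~\cite{SM}, applied to blocks of variables. See~\cite{FK} for related ETH bounds.

\begin{lemma}\label{lem:clock}
3-SAT reduces in polynomial time to the solvability of a clock of polynomial dimension. For fixed $b\ge\ell$, an $\ell$-SAT instance with $N$ variables reduces, in time $\poly(d,N)$, to the solvability of a clock with $g=\binom b\ell$, $M=O(2^N)$ and $d=O(2^{\ell N/b})$.
\end{lemma}

\section{Dependence of the Critical Penalty on the Horizon}

\subsection{Finite-Horizon Case}

We first replace the nonlinear recursion by one eigenvalue problem per horizon. For $p=(p_0,\dots,p_{T-1})\in(\mathbb R^n)^T$, let
\[
\cN_T(p):=\sum_{t=0}^{T-1}\|\Xi^\top p_t\|^2,\qquad
\cD_T(p):=\sum_{t=0}^{T-2}\big(|p_t-A^\top p_{t+1}|_Q^2+|B^\top p_{t+1}|_R^2\big)+|p_{T-1}|_{Q_f}^2,
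\]
and set $\sigma_T:=\max\{\cN_T(p)\mid\cD_T(p)\le1\}$. The following is a form of the indefinite least-squares criterion of~\cite{HSK}. We prove it because our weights may be singular.

\begin{lemma}\label{lem:var}
A penalty $\lambda$ is $T$-admissible if and only if $\lambda>\max_{t\le T}\sigma_t$. Hence $\hat\lambda(T)=\max_{t\le T}\sigma_t$ and $\hat\lambda_2=\sup_T\sigma_T$.
\end{lemma}

The next lemma lets us pass to positive definite weights.

\begin{lemma}\label{lem:reg}
\begin{enumerate}[(a)]
\item Suppose that, for all $T$, every trajectory with $x_0=0$ satisfies
\begin{equation}\label{Gam}
\sum_{t=0}^T\|x_t\|^2\le\Gamma\Big(C_T+\sum_{t=0}^{T-1}\|w_t\|^2\Big).
\end{equation}
Then adding $\delta I$, $\delta>0$, to $Q$ and $Q_f$ raises $\hat\lambda_2$ by an amount in $[0,\delta\Gamma(\hat\lambda_2+1)]$.
\item For a rational plant satisfying Assumption~\ref{ass}, \eqref{Gam} holds with $\Gamma\le2^{\poly(L)}$, and $\hat\lambda_2\ge2^{-\poly(L)}$. There are also matrices $K$ and $X\succeq I$, of norm at most $2^{\poly(L)}$, with $X=I+(A+BK)^\top X(A+BK)$.
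\item If in addition $Q,Q_f\succ0$, then for some $3\le\kappa\le2^{\poly(L)}$,
\begin{equation}\label{kap}
\kappa^{-1}\|p\|^2\le\cD_T(p)\le\kappa\|p\|^2\qquad\forall T,\ \forall p.
\end{equation}
\end{enumerate}
\end{lemma}

A single horizon can be handled by cyclic reduction~\cite{BGN}, even if it is exponentially long.

\begin{lemma}\label{lem:one}
If Assumption~\ref{ass} holds and $Q,Q_f\succ0$, then $\sigma_T$ can be $\eps$-approximated in time $\poly(L,\log T,\log(1/\eps))$.
\end{lemma}

\subsection{Infinite-Horizon Case}

The sequence $\sigma_T$ need not be monotone, so the difficulty lies in deciding which horizons to inspect. When $\Phi\succeq0$ is imposed, a short initial segment is enough.

\begin{proposition}\label{prop:def}
Consider a rational plant satisfying Assumption~\ref{ass}, with $Q,Q_f\succ0$ and $\hat\lambda_1<\infty$. Then
\[
\hat\lambda_\infty\le(1+\eps)\max\{\hat\lambda_1,\hat\lambda(T)\}
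\quad\text{for all}\quad T\ge\eps^{-2}\poly(L,\log(1/\eps)).
\]
\end{proposition}

In general we inspect exponentially long horizons, but only on a geometric grid. The following estimate makes this possible.

\begin{proposition}[Slow variation]\label{prop:mod}
Suppose that $Q,Q_f\succ0$ and that \eqref{kap} holds with $\kappa\ge3$. Let $0<\eps\le1$.
\begin{enumerate}[(a)]
\item For all integers $T\ge1$ and $h\ge0$,
\[
h\le\frac{T}{n^2e^{44/\sqrt\eps}\log(\kappa T)}
\quad\Longrightarrow\quad
\sigma_{T-h}\ge(1-\eps)\sigma_T .
\]
\item If $T\ge\kappa^2/\eps+3$, then $\hat\lambda(T)\ge(1-\eps)\hat\lambda_2$.
\end{enumerate}
\end{proposition}

The possibly exponential number $\kappa$ enters part (a) only through its logarithm. The proof splits an eigenvector into two approximate eigenvectors, as in the IMS localization formula for Schr\"odinger operators~\cite{CFKS}. The splitting is done by a polynomial in the time shift that annihilates the slow modes. Filters of small norm that reproduce the solutions of a recurrence are also used in signal recovery~\cite{OHJN}. Here the filter must in addition be one-sided and almost real on the unit circle, and this is the source of the factor $e^{O(1/\sqrt\eps)}$.

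\section{Complexity of Penalty Selection}

\subsection{Semidefinite Case}\label{sec:def}

We begin with an example that lies within the hypotheses of~\cite{KY} after regularization. Given a clock, let $r:=1-1/(8gM)$, $\eta:=1/(2g^2\lceil\sqrt M\rceil)$, and
\begin{equation}\label{ex1}
A=\begin{bmatrix}0&0\\0&rU\end{bmatrix},\quad
B=\Xi=\begin{bmatrix}1\\a\end{bmatrix},\quad R=1,\quad
Q=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad
Q_f=\begin{bmatrix}1&0\\0&\eta W\end{bmatrix}.
\end{equation}
Here $\hat\lambda_1=1$. The first state makes \eqref{adm} tight at $\lambda=1$, so a terminal weight of order $M^{-1/2}$ on the clock is enough to move the critical penalty.

\begin{lemma}\label{lem:ex1}
For the plant \eqref{ex1}, $\hat\lambda_2\ge1+\eta(g-\frac12)$ if the clock is solvable, and $\hat\lambda_2\le1+\eta(g-1)$ otherwise.
\end{lemma}

\begin{theorem}[Semidefinite case]\label{thm:def}
Consider plants that satisfy Assumption~\ref{ass} and $\ran\Xi\subset\ran B$.
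\begin{enumerate}[(a)]
\item $\hat\lambda_\infty$ can be $\eps$-approximated in time $\eps^{-2}\poly(L,\log(1/\eps))$.
\item Time $\poly(L,\log(1/\eps))$ is impossible unless $\mathrm P=\mathrm{NP}$. Under SETH, time $\eps^{-2+c}\poly(L)$ is impossible for every $c>0$. Both statements hold even if $A$ is stable, $B=\Xi$ is a single column, $R=1$ and $Q,Q_f\succ0$.
\end{enumerate}
\end{theorem}

An exact step of the binary search meets a further obstacle. For an integer linear recurrence sequence, the Skolem problem asks whether some term is zero, and the Positivity problem asks whether all terms are nonnegative. See~\cite{OW} for the number-theoretic difficulty of deciding them.

\begin{proposition}\label{prop:pos}
The Positivity problem and the complement of the Skolem problem reduce in polynomial time to deciding whether $\lambda=1$ is admissible, for plants restricted as in Theorem~\ref{thm:def}(b).
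\end{proposition}

\subsection{Indefinite Case}

The plant \eqref{ex1} turns a clock of period $M$ into a gap of order $M^{-1/2}$. Without the restriction $\Phi\succeq0$, the gap can be raised to order $1/\log^2M$, for fixed $g$.

Let $J\ge12$ be the least integer with $4^J\ge M$ and $2^J\ge g$. For $j=1,\dots,J$, set
\[
r_j:=\frac{1-4^{-j}}{1+4^{-j}},\qquad c_j:=\frac{2^{1-j}}{1+4^{-j}},\qquad
r_*:=1-64^{-J},\qquad c_*:=\tfrac45\,2^{-J}.
\]
The system has state blocks $x^1,\dots,x^J,x^*\in\mathbb R^d$, each with its own input, and disturbance blocks $w^1,\dots,w^J\in\mathbb R^d$. With $w^0:=0$, it is
\begin{equation}\label{ex2}
x^j_{t+1}=r_j^{-1}Ux^j_t+u^j_t+c_j(w^{j-1}_t+w^j_t),\qquad
x^*_{t+1}=r_*Ux^*_t+u^*_t+c_*w^J_t .
\end{equation}
Let $\gamma:=4/(5g(J+2))$, $X_1:=(\frac95-\gamma)I+\frac45(I-aa^\top/g)$, and $X_j:=\frac{18}5I$ for $2\le j\le J$. Put $Y_j:=r_j^{-2}UX_jU^\top-X_j$. The weights are
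\begin{equation}\label{ex2w}
Q=0,\quad R=\diag(Y_1^{-1},\dots,Y_J^{-1},c_*^{-2}I),\quad
Q_f=\diag\big(X_1^{-1},\dots,X_J^{-1},(\tfrac45+c_*^2)^{-1}W\big).
\end{equation}
All $Y_j$ are positive definite. For $j=1$ this follows from $r_1^{-2}=\frac{25}9$ and $I\preceq X_1\preceq\frac{13}5I$.

Block $j$ has a time constant of order $4^j$ and shares a disturbance with each neighbor. As a result, $\cD_T-\cN_T$ is essentially the energy of a string with $J+1$ links. One end is held on the line through $a$, and the other in the rotating subspace $U^{-(T-1)}\ran W$. The string can relax completely only when $T-1$ solves the clock.

\begin{lemma}\label{lem:ex2}
For the plant \eqref{ex2}--\eqref{ex2w}, $\hat\lambda_2\ge1+1/(15gJ^2)$ if the clock is solvable, and $\hat\lambda_2\le1$ otherwise.
\end{lemma}

\begin{theorem}[Indefinite case]\label{thm:ind}
Consider plants that satisfy Assumption~\ref{ass}.
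\begin{enumerate}[(a)]
\item $\hat\lambda_2$ can be $\eps$-approximated in time $2^{O(1/\sqrt\eps)}\poly(L)$.
\item Time $\poly(L,1/\eps)$ is impossible unless $\mathrm P=\mathrm{NP}$. Under ETH, time $2^{o(1/\sqrt\eps)}\poly(L)$ is impossible. Both statements hold even if $B=I$ and $Q,Q_f\succ0$.
\end{enumerate}
\end{theorem}

\subsection{Unobservable Case}

Theorem~\ref{thm:ind} gives a polynomial-time algorithm for each fixed accuracy. This fails if the observability assumption is simply removed.

\begin{theorem}[Unobservable case]\label{thm:unobs}
For every fixed $c\in(0,1)$, it is NP-hard to approximate $\hat\lambda_2$ within a factor $2^{L^{1-c}}$ for controllable plants with $Q=0$ and a scalar disturbance.
\end{theorem}

\section{Relations to $H_\infty$-Control and Filtering}\label{sec:hinf}

It is classical that $\hat\lambda(T)$ is the infimum of those $\lambda$ for which some state-feedback policy achieves
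\begin{equation}\label{gain}
C_T\le\lambda\sum_{t=0}^{T-1}\|w_t\|^2\qquad\text{for all $w$, when $x_0=0$;}
\end{equation}
see~\cite[Section 3.3]{BB} and~\cite[Section 5.1]{KY}. Thus $\hat\lambda_2$ is the best squared attenuation level that is available on every horizon.

Our lower bounds rely on the terminal weight. If $Q_f=0$, then appending a zero to $p$ shows that $\sigma_T$ is nondecreasing, and we claim no hardness in that case. Nor do we claim hardness for computing the steady-state controller at a given penalty.

In filtering, the initial matrix is part of the model. The recursion
\[
P_{s+1}=F(P_s^{-1}+C^\top R^{-1}C-\lambda^{-1}D^\top D)^{-1}F^\top+Q
\]
governs the one-step $H_\infty$ and risk-sensitive predictors of $Dx_s$, and they require $P_s^{-1}\succ\lambda^{-1}D^\top D$ at every stage~\cite{HSK,LZ}. This is \eqref{ric}--\eqref{adm} with $(A,B,\Xi,Q_f)=(F^\top,C^\top,D^\top,P_0)$. Theorems~\ref{thm:def} and~\ref{thm:ind} therefore also give the complexity of finding the least level at which the filter exists for all time, for detectable $(F,C)$ and $Q,P_0\succ0$.

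\section{Conclusions}

For stabilizable and observable plants with a general terminal weight, the accuracy dependence of penalty selection is $\eps^{-2+o(1)}$ when $\Phi\succeq0$ is imposed, and $2^{\Theta(1/\sqrt\eps)}$ when it is not. The lower bounds assume SETH and ETH, respectively. In particular, unless $\mathrm P=\mathrm{NP}$, the known sufficient conditions for feasibility cannot be completed to a polynomial-time necessary and sufficient test. Our examples have growing state dimension, and those of Theorem~\ref{thm:ind} have many inputs. The fixed-dimensional and continuous-time problems are not settled here.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:clock}}

Split the variables into $b$ blocks of size at most $\lceil N/b\rceil$. Assign to the blocks the $b$ smallest primes that are at least $2^{\lceil N/b\rceil}$. Read the low-order bits of a residue modulo each prime as an assignment of its block. For every set of $\ell$ blocks, take the product of their primes as a modulus, and allow the residues that satisfy all clauses contained in those blocks. Every clause lies in such a set. By the Chinese remainder theorem, the clock is solvable if and only if the formula is satisfiable.

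For fixed $b$, Bertrand's postulate shows that the primes are $O(2^{N/b})$, which gives the second claim. For the first claim, take $\ell=3$ and $b=N$, so that the primes are $O(N\log N)$. \qed

\subsection{Proof of Lemma~\ref{lem:var}}

We use the identity $\min\{\|v\|^2\mid Cv=q\}=|q|^2_{CC^\top}$. Let
\[
G_T(p):=\cD_T(p)-\lambda^{-1}\sum_{t=1}^{T-1}\|\Xi^\top p_t\|^2 .
\]
We claim that if $\lambda$ is $(T-1)$-admissible, then $P_{T-1}\succeq0$ is well defined, $G_T(p)>0$ for $p\ne0$, and
\[
\min\{G_T(p)\mid p_0=q\}=|q|^2_{P_{T-1}} .
\]
This is clear for $T=1$. Suppose that it holds for $T$ and that $\lambda$ is $T$-admissible. With $P:=P_{T-1}$, condition \eqref{adm} gives $S:=I+P^{1/2}\Phi P^{1/2}\succ0$. Hence
\[
|q|_P^2+q^\top\Phi q=\min\{v^\top Sv\mid P^{1/2}v=q\}=|q|^2_{\tilde P},\qquad
\tilde P:=P^{1/2}S^{-1}P^{1/2}=(I+P\Phi)^{-1}P .
\]
Now $G_{T+1}(p)=|p_0-A^\top p_1|_Q^2+p_1^\top\Phi p_1+G_T(p_1,\dots,p_T)$. Minimizing over $p_2,\dots,p_T$ leaves $|p_0-A^\top p_1|^2_Q+|p_1|^2_{\tilde P}$. Minimizing over $p_1$ then leaves $|p_0|^2_{Q+A^\top\tilde PA}=|p_0|^2_{P_T}$. The value zero forces $p_0=p_1=0$, and then $p=0$. This proves the claim.

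For a $(T-1)$-admissible $\lambda$, it follows that $\lambda>\sigma_T$ if and only if $|q|^2_{P_{T-1}}>\lambda^{-1}\|\Xi^\top q\|^2$ for all $q\ne0$. The latter is equivalent to $\lambda I\succ\Xi^\top P_{T-1}\Xi$. Induction on $T$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:reg}}

\emph{(a)} Use the characterization \eqref{gain}. Larger weights cannot lower $\hat\lambda(T)$. By \eqref{Gam}, a policy that achieves level $\lambda$ for the original cost achieves level $\lambda+\delta\Gamma(\lambda+1)$ for the new cost.

\emph{(b)} Extend a trajectory by zero to negative times. By observability, both $x_t$ and $x_{t+n}$ are linear functions of $(Qx_s,u_s,w_s)_{t\le s<t+n}$, with rational coefficients of polynomial bit length. The formula for $x_{t+n}$ gives \eqref{Gam}. Now let $w_0$ be a unit vector with $\|\Xi w_0\|=\|\Xi\|$, and let all later disturbances vanish. The formula for $x_1=Bu_0+\Xi w_0$ gives $\|\Xi\|^2\le2^{\poly(L)}C_{n+1}$ for every input. Hence $\hat\lambda(n+1)\ge2^{-\poly(L)}$.

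A Kalman decomposition, and a deadbeat gain for its controllable part, are obtained by Gaussian elimination on controllability matrices. They give a stabilizing $K$ of polynomial bit length. The Lyapunov equation for $X$ is then a nonsingular rational linear system of polynomial size.

\emph{(c)} The upper bound is immediate. For the lower bound, write
\[
p_t=(A+BK)^\top p_{t+1}+\big[(p_t-A^\top p_{t+1})-K^\top B^\top p_{t+1}\big].
\]
The bracketed terms and $p_{T-1}$ have total squared norm at most $2^{\poly(L)}\cD_T(p)$. Moreover, $\|(A+BK)^i\|^2\le\|X\|(1-1/\|X\|)^i$. Young's convolution inequality gives the result. \qed

\subsection{Proof of Lemma~\ref{lem:one}}

By \eqref{kap}, $\sigma_T\in[\|\Xi\|^2/\kappa,\kappa\|\Xi\|^2]$. We bisect on $\lambda$, testing whether the matrix $H$ of $\lambda\cD_T-\cN_T$ is positive definite. This matrix is symmetric and block tridiagonal, and it is block Toeplitz apart from its first and last diagonal blocks. Four $n\times n$ blocks therefore describe it.

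If the number of block rows is even, eliminate the last one. If it is odd and at least three, eliminate the second, fourth, and so on, which all have the same pivot. In both cases the Schur complement has the same structure. After each step, round its entries symmetrically to multiples of a small $\delta$. Reject if a pivot is not positive definite, or if an entry exceeds in modulus a precomputed upper bound on $\|H\|+1$. After $O(\log T)$ steps one block remains, and it is tested directly.

Perturbing a Schur complement amounts to perturbing the corresponding principal submatrix of $H$. Also, the Schur complements of a positive definite matrix have no larger norm than the matrix itself. The answer is therefore correct for some $H'$ with $\|H'-H\|\le\delta'=O(n\delta\log T)$, provided $\delta'\le1$. By \eqref{kap}, acceptance implies $\sigma_T\le\lambda+\kappa\delta'$, and rejection implies $\sigma_T\ge\lambda-\kappa\delta'$. It suffices to take $\log(1/\delta)=\poly(L,\log T,\log(1/\eps))$, and then all numbers have polynomial bit length. \qed

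\subsection{Proof of Proposition~\ref{prop:def}}

Let $\lambda_0:=\max\{\hat\lambda_1,\hat\lambda(T)\}$ and $\lambda:=(1+\eps)\lambda_0$. Since $BR^{-1}B^\top\succeq\Xi\Xi^\top/\lambda_0$,
\begin{equation}\label{slack}
\Phi\succeq\frac\eps\lambda\,\Xi\Xi^\top,\qquad \Phi\succeq\frac\eps2\,BR^{-1}B^\top .
\end{equation}
For penalties above $\hat\lambda_1$, the map $\mathcal R(P):=Q+A^\top(P^{-1}+\Phi)^{-1}A$ is nondecreasing in $P\succ0$ and nonincreasing in the penalty. Comparison with penalties decreasing to $\lambda_0$ shows that the iterates at $\lambda$ satisfy $\Xi^\top P_s\Xi\preceq\lambda_0I$ for $s\le T-1$.

Take $K$ and $X$ from Lemma~\ref{lem:reg}. Choose $c\le2^{\poly(L)}/\eps$ with $cI\succeq Q_f$ and $cI\succeq Q+\frac2\eps K^\top RK$. By \eqref{slack},
\[
\mathcal R(cX)\preceq Q+\tfrac2\eps K^\top RK+c(A+BK)^\top X(A+BK)\preceq cX .
\]
Choose also $c'\ge2^{-\poly(L)}$ with $c'I\preceq Q$ and $c'I\preceq Q_f$. The iterates $\overline P_s$ of $\mathcal R$ from $cX$ decrease, the iterates $\underline P_s$ from $c'I$ increase, and $\underline P_s\preceq P_s\preceq\overline P_s$. Define
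\[
\alpha_s:=\log\frac{\det\overline P_s}{\det\underline P_s}\ge0,\qquad
\beta_s:=\log\frac{\det(I+\Phi^{1/2}\overline P_s\Phi^{1/2})}{\det(I+\Phi^{1/2}\underline P_s\Phi^{1/2})}\ge0 .
\]
For $Y\succ0$ and $\Delta\succeq0$, the inequality $A(Q+A^\top YA)^{-1}A^\top\preceq Y^{-1}$ gives
\[
\frac{\det(Q+A^\top(Y+\Delta)A)}{\det(Q+A^\top YA)}\le\det(I+\Delta^{1/2}Y^{-1}\Delta^{1/2})=\frac{\det(Y+\Delta)}{\det Y}.
\]
Taking $Y=(\underline P_s^{-1}+\Phi)^{-1}$ and $Y+\Delta=(\overline P_s^{-1}+\Phi)^{-1}$ yields $\alpha_{s+1}\le\alpha_s-\beta_s$. Since $\beta_s$ is nonincreasing, $\beta:=\beta_{T-1}\le\alpha_0/T$. Here $\alpha_0\le\poly(L,\log(1/\eps))$, and we require $T\ge8\alpha_0/\eps^2$. Then $e^\beta-1\le\eps^2/4$.

The two matrices in the definition of $\beta$ are ordered, so the larger is at most $e^\beta$ times the smaller. By \eqref{slack}, $\Xi=\Phi^{1/2}C$ with $\|C\|^2\le\lambda/\eps\le2\lambda_0/\eps$. Consequently, for all $s\ge T-1$,
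\[
\Xi^\top P_s\Xi\preceq\Xi^\top\overline P_{T-1}\Xi
\preceq(e^\beta-1)C^\top C+e^\beta\,\Xi^\top\underline P_{T-1}\Xi
\preceq\Big(\frac\eps2+1+\frac{\eps^2}4\Big)\lambda_0I\prec\lambda I .
\]
Thus $\lambda$ is admissible. \qed

\subsection{Proof of Proposition~\ref{prop:mod}}

\emph{(a)} Assume $h\ge1$. We use \eqref{kap} only at horizon $T$, and only with $\kappa':=1.05\kappa$ in place of $\kappa$. That weaker inequality survives small changes of $A$, and $\sigma_T$ and $\sigma_{T-h}$ are continuous in $A$. We may therefore assume that $A$ is invertible. Scale $\Xi$ so that $\sigma_T=1$. Then $\cF:=\cD_T-\cN_T$ is positive semidefinite.

For $q\in(\mathbb R^n)^T$, define a sequence $y(q)$ on $\{0,1,\dots\}$ by
\[
y_t(q):=\begin{bmatrix}Q^{-1/2}(q_t-A^\top q_{t+1})\\R^{-1/2}B^\top q_{t+1}\\\Xi^\top q_t\end{bmatrix}\ \ (t\le T-2),\qquad
y_{T-1}(q):=\begin{bmatrix}Q_f^{-1/2}q_{T-1}\\0\\\Xi^\top q_{T-1}\end{bmatrix},
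\]
and $y_t(q):=0$ for $t\ge T$. With $S:=\diag(I,I,-I)$, we have $\cF(q)=\langle Sy(q),y(q)\rangle$ and
\[
\|q\|^2/\kappa'\le\|y(q)\|^2=\cD_T(q)+\cN_T(q)\le2\kappa'\|q\|^2 .
\]
Fix $p$ in the kernel of $\cF$ such that $y:=y(p)$ has norm one. For $1\le t\le T-2$, the kernel equation reads
\[
-AQ^{-1}p_{t-1}+(Q^{-1}+AQ^{-1}A^\top+BR^{-1}B^\top-\Xi\Xi^\top)p_t-Q^{-1}A^\top p_{t+1}=0 .
\]
The outer coefficients are invertible, so $p$ extends to a solution $\tilde p$ on $\mathbb Z$. Let $(Zq)_t:=q_{t+1}$. By the Cayley--Hamilton theorem, $\chi(Z)\tilde p=0$ for a real polynomial $\chi$ of degree $2n$ with $\chi(0)\ne0$.

Set $\eta:=\sqrt\eps/8$ and $D:=\lceil e^{2/\eta}\rceil$. Since $132D^2/\eta^2\le33792\,e^{32/\sqrt\eps}/\eps\le e^{44/\sqrt\eps}$, the hypothesis gives
\begin{equation}\label{big}
132\,n^2D^2h\log(\kappa T)\le\eta^2T .
\end{equation}
Let $\ell:=\lfloor T/(16nD)\rfloor$, $r:=(\kappa T)^{-1/\ell}$ and $t_0:=2n\ell$. By \eqref{big}, $\ell\ge T/(32nD)$ and $h\le t_0\le T/8$.

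\emph{Step 1: the filter.} Call a root $\omega$ of $\chi$ \emph{slow} if $r\le|\omega|\le1/r$, and write $\hat\omega:=\omega/|\omega|$. Counting multiplicities, define
\[
\varphi(z):=\prod_{\omega\text{ slow}}\frac{r(1-z/\omega)}{1-rz/\hat\omega}\cdot\frac{1-(rz/\hat\omega)^\ell}{1+r^\ell},
\qquad
\psi:=\Big(\sum_{j=1}^D\frac1j\Big)^{-1}\sum_{j=1}^D\frac{\varphi^j}j .
\]
Then $\varphi$ is a real polynomial of degree at most $2n\ell$, and it is divisible by the slow factor of $\chi$. For $|\zeta|=1$ and $s\in[r,1/r]$, we have $r|1-s\zeta|\le|1-r\zeta|$, because this holds at both endpoints and the left side is convex in $s$. Thus $|\varphi|\le1$ on the unit circle. Also,
\[
0\le1-\varphi(0)\le2n(1-r+r^\ell)\le66\,n^2D\log(\kappa T)/T .
\]
We use the classical bound $|\sum_{j\le D}\sin(j\vartheta)/j|\le2$ for all real $\vartheta$~\cite{Gr}. By the maximum principle, $|\operatorname{Im}\sum_{j\le D}\zeta^j/j|\le2$ for $|\zeta|\le1$. Since $\sum_{j\le D}1/j\ge2/\eta$,
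\begin{equation}\label{psi}
|\psi|\le1\quad\text{and}\quad|\operatorname{Im}\psi|\le\eta\qquad\text{on the unit circle.}
\end{equation}
Write $\|\cdot\|_2$ for the $\ell^2$-norm of the coefficients. Parseval's identity and \eqref{big} give
\begin{equation}\label{small}
\|1-\psi\|_2^2\le2(1-\psi(0))\le2D(1-\varphi(0))\le\eta^2/h .
\end{equation}

\emph{Step 2: truncation.} Let $f\in\{\psi,\psi^2\}$ and $v:=f(Z)\tilde p$. Since $\deg f\le T/4$ and $\|f\|_2\le1$, we have $\|v_t\|\le\|p\|\le\sqrt{\kappa'}$ for $0\le t\le2t_0$. Since $\varphi$ divides $f$, the sequence $v$ is annihilated by
\[
\prod_{|\omega|<r}(1-\omega^\ell Z^{-\ell})\prod_{|\omega|>1/r}(1-\omega^{-\ell}Z^\ell),
\]
where $\omega$ runs over the remaining roots of $\chi$. Expanded, this operator is the identity plus multiples of shifts by at most $t_0$. The moduli of those multiples sum to at most $(1+r^\ell)^{2n}-1\le4n/(\kappa T)$. Hence $\|v_{t_0}\|\le4n\sqrt{\kappa'}/(\kappa T)$.

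Put $p^f:=(v_0,\dots,v_{t_0},0,\dots,0)\in(\mathbb R^n)^T$, and let $\Pi$ denote truncation to times $t<t_0$. Then
\begin{equation}\label{trunc}
y(p^f)=\Pi f(Z)y+e^f,\qquad\|e^f\|\le\sqrt{2\kappa'}\,\|v_{t_0}\|\le6n/T\le\eta^2/2,
\end{equation}
where $e^f$ is supported at time $t_0$.

\emph{Step 3: $p^\psi$ is almost in the kernel.} Let $\Psi$ be the operator $\psi(Z)$ on square-summable sequences indexed by $t\ge0$, and let $E:=\Psi^*\Psi-\frac12(\Psi^2+\Psi^{*2})$. For any such sequence $z$,
\[
2\langle z,Ez\rangle=\|(\Psi-\Psi^*)z\|^2-\big(\|\Psi^*z\|^2-\|\Psi z\|^2\big).
\]
Extend $z$ by zero to $\mathbb Z$, where $Z$ is unitary, and put $z':=(\psi(Z)-\psi(Z^{-1}))z$. By \eqref{psi}, $\|z'\|\le2\eta\|z\|$. The sequence $\psi(Z^{-1})z=\Psi^*z$ vanishes at negative times and has the same norm as $\psi(Z)z$. Therefore the first term above is the energy of $z'$ on $t\ge0$, and the term in parentheses is its energy on $t<0$. As $E$ is self-adjoint, $\|E\|\le2\eta^2$.

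Both $S$ and the one-sided shift $Z^{t_0}$ commute with $\Psi$. With $y':=Z^{t_0}y$, it follows that
\[
\langle S\Pi\Psi y,\Pi\Psi y\rangle-\langle Sy,\Pi\Psi^2y\rangle=\langle Sy,Ey\rangle-\langle Sy',Ey'\rangle\le4\eta^2 .
\]
Since $p$ is in the kernel of $\cF$, we have $\langle Sy,y(p^{\psi^2})\rangle=0$. Combining these facts with \eqref{trunc} gives
\[
\cF(p-p^\psi)=\cF(p^\psi)\le4\eta^2+\eta^2/2+\eta^4/4\le5\eta^2 .
\]

\emph{Step 4: shortening the horizon.} One of $y(p^\psi)$ and $y(p-p^\psi)$ has squared norm at least $1/4$. In the first case, delete the last $h$ entries of $p^\psi$. They are zero, as is the new last entry, so the two forms keep their values. In the second case, delete the first $h$ entries of $p-p^\psi$. This removes exactly the terms $y_t(p-p^\psi)=((1-\psi)(Z)y)_t$ with $t<h$. By \eqref{small} and the Cauchy--Schwarz inequality, their total energy is at most $\eta^2$.

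In either case we obtain a vector at which $\cD_{T-h}+\cN_{T-h}\ge\frac14-\eta^2\ge\frac15$ and $\cD_{T-h}-\cN_{T-h}\le6\eta^2$. Hence $\sigma_{T-h}\ge1-60\eta^2\ge1-\eps$.

\emph{(b)} Fix any horizon $T'$ and scale $\Xi$ so that $\sigma_{T'}=1$. Let $p$ be a unit vector in the kernel of $\cF=\cD_{T'}-\cN_{T'}$, and let $\ell:=\lceil\kappa^2/\eps\rceil+1$. The restriction $e$ of $p$ to some residue class modulo $\ell$ satisfies $\|e\|^2\le1/\ell$. Then
\[
\cF(p-e)=\cF(e)\le\kappa/\ell,\qquad\cD_{T'}(p-e)\ge(1-1/\ell)/\kappa,
\]
so $\cN_{T'}/\cD_{T'}\ge1-\eps$ at $p-e$. This vector is a sum of pieces of length at most $\ell-1$, separated by zeros. Both forms are block tridiagonal, so they add over the pieces, and some piece has ratio at least $1-\eps$. Trimming that piece, while keeping one adjacent zero on each side where there is one, changes neither form. The resulting horizon is at most $\ell+1\le\kappa^2/\eps+3$. \qed

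\subsection{Proof of Lemma~\ref{lem:ex1}}

The form $\cD_T(p)$ is finite exactly when $p_t=(v_t,(rU^\top)^{T-1-t}y)$ with $v_t\in\mathbb R$ and $y\in\ran W$. With $f_t:=r^{T-1-t}\langle U^{T-1-t}a,y\rangle$,
\[
\cN_T=\sum_{t=0}^{T-1}(v_t+f_t)^2,\qquad
\cD_T=\frac{\|y\|^2}\eta+\sum_{t=0}^{T-1}v_t^2+\sum_{t=1}^{T-1}(v_t+f_t)^2 .
\]
For $\lambda=1+e$ with $e>0$, minimizing over each $v_t$ gives
\begin{equation}\label{minv}
\min_v\Big(\cD_T-\frac{\cN_T}\lambda\Big)=\frac{\|y\|^2}\eta+\frac e{\lambda+e}\sum_{t=1}^{T-1}f_t^2-\frac{f_0^2}e .
\end{equation}
If the clock is unsolvable, then $f_0^2\le(g-1)\|y\|^2$ by \eqref{clock}. Thus \eqref{minv} is nonnegative for all $T$ whenever $e>\eta(g-1)$.

Otherwise, choose $1\le T\le M$ such that $T-1$ is a solution. Take $y=U^{T-1}a$ and $e=\eta(g-\frac12)$. Then $\|y\|^2=g$, $f_t^2\le g^2$, and $f_0^2\ge r^{2M}g^2\ge g^2-g/4$. Multiplied by $e$, the right side of \eqref{minv} is at most
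\[
g(g-\tfrac12)+e^2Mg^2-g^2+g/4<(1-g)/4\le0 .
\]
Hence $\sigma_T>1+e$. Both claims now follow from Lemma~\ref{lem:var}. \qed

\subsection{Proof of Theorem~\ref{thm:def}}

\emph{(a)} Add $\delta I$ to $Q$ and $Q_f$, where $\delta=\eps2^{-\poly(L)}$. By Lemma~\ref{lem:reg}, this changes $\hat\lambda_2$ by a factor of at most $1+\eps$, and it does not change $\hat\lambda_1$. The new bit length is $\poly(L,\log(1/\eps))$. Approximate the generalized eigenvalue $\hat\lambda_1$ by bisection. Use Lemma~\ref{lem:one} to approximate $\sigma_1,\dots,\sigma_T$, with $T$ from Proposition~\ref{prop:def}. The largest of these numbers is an $O(\eps)$-approximation of $\hat\lambda_\infty$. Rescale $\eps$.

\emph{(b)} The plant \eqref{ex1} has $\|A\|=r<1$, so \eqref{Gam} holds with $\Gamma=2(1+g)/(1-r)^2$. Add $\delta I$ to $Q$ and $Q_f$, with $\delta=\eta/(12\Gamma)$. The new plant has the stated form and bit length $\poly(d,\log M)$. By Lemmas~\ref{lem:reg}(a) and~\ref{lem:ex1}, it satisfies $\hat\lambda_\infty\ge1+\eta(g-\frac12)$ if the clock is solvable, and $\hat\lambda_\infty\le1+\eta(g-\frac34)$ otherwise. An approximation with $\eps=\eta/20$ separates the two cases.

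The first part of Lemma~\ref{lem:clock} now gives the first claim. For the second, we may assume $c<2$. For fixed $\ell$ and $b$, Lemma~\ref{lem:clock} gives $1/\eps=O(2^{N/2})$. An algorithm with time $\eps^{-2+c}\poly(L)$ would solve $\ell$-SAT in time $2^{(1-c/2)N+C\ell N/b}\poly(N)$, where $C$ does not depend on $\ell$ or $b$. Choosing $b$ large for each $\ell$ gives time $O(2^{(1-c/4)N})$, contrary to SETH. \qed

\subsection{Proof of Proposition~\ref{prop:pos}}

Write the sequence as $f_s=c^\top F^sb$ with integer $F,b,c$, and choose an integer $r>\max\{1,\|F\|\}$. Let $A:=\diag(1,F)/r$, $B=\Xi:=(1,b^\top)^\top$, $R:=1$, and
\[
Q:=\frac{I-A^\top A}{\|\Xi\|^2},\qquad
Q_f:=\frac I{\|\Xi\|^2}-\eta\begin{bmatrix}0&c^\top\\c&0\end{bmatrix},\qquad
\eta:=\frac1{\|\Xi\|^2(1+\|c\|^2)} .
\]
Both weights are positive definite. At $\lambda=1$ we have $\Phi=0$, so \eqref{ric} is affine and $\Xi^\top P_s\Xi=1-2\eta r^{-2s}f_s$. Thus $\lambda=1$ is admissible if and only if $f_s>0$ for all $s$. Apply this to the recurrence sequences $f_s+1$ and $f_s^2$. \qed

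\subsection{Proof of Lemma~\ref{lem:ex2}}

Since $Q=0$, the form $\cD_T(p)$ is finite exactly when the blocks of $p$ are
\[
p^j_t=r_j^tU^ty_j\quad(j\le J),\qquad p^*_t=r_*^{T-1-t}U^ty_{J+1},\qquad\text{with }\ U^{T-1}y_{J+1}\in\ran W .
\]
Define vectors in $\mathbb R^T$ by $\phi_j(t):=c_jr_j^t$ for $j\le J$, and $\phi_{J+1}(t):=c_*r_*^{T-1-t}$. In block $j\le J$, we have $(p^j_{t+1})^\top Y_jp^j_{t+1}=(p^j_t)^\top X_jp^j_t-(p^j_{t+1})^\top X_jp^j_{t+1}$, so the sum in $\cD_T$ telescopes. Therefore
\begin{align*}
\cN_T&=\sum_{j=1}^J\sum_{t=0}^{T-1}\|\phi_j(t)y_j+\phi_{j+1}(t)y_{j+1}\|^2,\\
\cD_T&=\sum_{j=1}^Jy_j^\top X_jy_j+\big(\tfrac45+\beta+\|\phi_{J+1}\|^2\big)\|y_{J+1}\|^2,
\end{align*}
where $\beta:=c_*^2-\phi_{J+1}(0)^2\in[0,4^{-J}]$. The constants satisfy $c_j^2=1-r_j^2$, $c_jc_{j+1}=\frac45(1-r_jr_{j+1})$ and $c_*c_J=\frac45(1-r_J)$. Summing geometric series gives
\begin{equation}\label{gram}
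\begin{gathered}
\|\phi_j\|^2=1-r_j^{2T}\ \ (j\le J),\qquad
\langle\phi_j,\phi_{j+1}\rangle=\tfrac45\big(1-(r_jr_{j+1})^T\big)\ \ (j<J),\\
\tfrac45r_*^T(1-r_J^T)\le\langle\phi_J,\phi_{J+1}\rangle\le\tfrac45 .
\end{gathered}
\end{equation}

\emph{Unsolvable clock.} For every $T$, \eqref{gram} yields
\[
\cD_T-\cN_T\ge y_1^\top(X_1-I)y_1+\frac85\sum_{j=2}^J\|y_j\|^2+\frac45\|y_{J+1}\|^2-\frac85\sum_{j=1}^J|\langle y_j,y_{j+1}\rangle| .
\]
Changing the signs of the $y_j$ affects neither the right side nor the constraint on $y_{J+1}$. We may thus assume $\langle y_j,y_{j+1}\rangle\ge0$ for all $j$. With $y_0:=aa^\top y_1/g$, the right side equals
\[
\tfrac45V-\gamma\|y_1\|^2,\qquad V:=\sum_{j=0}^J\|y_j-y_{j+1}\|^2 .
\]
Since $y_0$ is a multiple of $a$, \eqref{clock} gives $\|(I-W)U^{T-1}y_0\|^2\ge\|y_0\|^2/g$. On the other hand, $(I-W)U^{T-1}y_{J+1}=0$. Hence
\[
\|y_0\|^2\le g\|y_0-y_{J+1}\|^2\le g(J+1)V,\qquad
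\|y_1\|^2=\|y_0\|^2+\|y_1-y_0\|^2\le g(J+2)V .
\]
By the choice of $\gamma$, we obtain $\cD_T\ge\cN_T$. Thus $\sigma_T\le1$ for all $T$.

\emph{Solvable clock.} Choose $T\in[J4^J,J4^J+M)$ such that $T-1$ is a solution, and let $y_j=a/\sqrt g$ for all $j$. Since $r_j\le r_J\le\exp(-2\cdot4^{-J})$ and $T\le2J4^J$, we have $r_j^T\le4^{-J}$ and $r_*^T\ge1-4^{-J}$. By \eqref{gram}, $\|\phi_j\|^2\ge1-4^{-J}$ and $\langle\phi_j,\phi_{j+1}\rangle\ge\frac45-2\cdot4^{-J}$ for all $j\le J$. Therefore
\[
\cD_T-\cN_T\le-\gamma+6J4^{-J}\le-\gamma/2,
\]
where we used $g\le2^J$ and $15J(J+2)\le2^J$ for $J\ge12$. Moreover, $\cD_T\le\frac{18}5J+1+c_*^2T\le5J$. It follows that $\sigma_T\ge1+\gamma/(10J)\ge1+1/(15gJ^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:ind}}

\emph{(a)} Make $Q$ and $Q_f$ positive definite as in the proof of Theorem~\ref{thm:def}(a), and let $\kappa$ be the bound from Lemma~\ref{lem:reg}(c). Set $T_1:=\lceil\kappa^2/\eps\rceil+3$. Choose an integer $\Lambda$ between $n^2e^{44/\sqrt\eps}\log(\kappa T_1)$ and twice that number. Consider the horizons $i2^j\le T_1$, with integers $1\le i<2\Lambda$ and $j\ge0$. There are $O(\Lambda\log T_1)=2^{O(1/\sqrt\eps)}\poly(L)$ of them.

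For each $T\le T_1$, this grid contains some $T-h$ with $0\le h\le T/\Lambda$. By Proposition~\ref{prop:mod}, the largest $\sigma_T$ on the grid lies in $[(1-\eps)^2\hat\lambda_2,\hat\lambda_2]$. Apply Lemma~\ref{lem:one} at every grid point and rescale $\eps$.

\emph{(b)} The plant \eqref{ex2}--\eqref{ex2w} satisfies \eqref{Gam} with $\Gamma=2^{O(J)}$. Indeed, $x^*$ is driven forward from zero through the contraction $r_*U$. Each $x^j$ is driven backward from $x^j_T$ through the contraction $r_jU^\top$. The contraction factors are at most $1-64^{-J}$, and $\sum_j\|x_T^j\|^2+\sum_t\|u_t\|^2=O(C_T)$.

Add $\delta I$ to $Q$ and $Q_f$, with $\delta=1/(60gJ^2\Gamma)$. The new plant has $B=I$, positive definite weights, and bit length $\poly(d,J)$. By Lemmas~\ref{lem:reg}(a) and~\ref{lem:ex2}, it satisfies $\hat\lambda_2\ge1+1/(15gJ^2)$ if the clock is solvable, and $\hat\lambda_2\le1+1/(30gJ^2)$ otherwise. An approximation with $\eps=1/(100gJ^2)$ separates the two cases.

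In the first reduction of Lemma~\ref{lem:clock}, $1/\eps$ is polynomial, which proves the first claim. In the second reduction, with $\ell=3$ and fixed $b$, we have $1/\sqrt\eps=10\sqrt g\,J=O(N)$. An algorithm with time $2^{o(1/\sqrt\eps)}\poly(L)$ would solve 3-SAT in time $2^{o(N)+CN/b}$, with $C$ independent of $b$. Since $b$ is arbitrary, this contradicts ETH. \qed

\subsection{Proof of Theorem~\ref{thm:unobs}}

Given a clock and an integer $\alpha\ge2$, let $\mathbf 1\in\mathbb R^d$ be the all-ones vector and set
\[
A=\alpha U^\top,\quad B=\begin{bmatrix}(I-W)\mathbf 1&\alpha^{-1}I\end{bmatrix},\quad\Xi=\mathbf 1,\quad Q=0,\quad Q_f=aa^\top,\quad R=I .
\]
This plant is controllable. Up to scaling, the only $p$ with finite $\cD_T(p)$ is $p_{T-1-s}=\alpha^sU^sa$. Let $h_s\in\{0,\dots,g\}$ count the conditions of the clock that $s$ violates. Then
\[
\sigma_T=\frac{g^2\sum_{s=0}^{T-1}\alpha^{2s}}{1+\sum_{s=0}^{T-2}\alpha^{2s}(h_s^2+g\alpha^{-2})},
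\]
which is bounded in $T$. If the clock is unsolvable, then every $h_s\ge1$, and $\hat\lambda_2\le2g^2\alpha^2$. If $s\ge1$ is a solution, take $T=s+2$. The numerator is at least $g^2\alpha^{2s+2}$ and the denominator is at most $5g^2\alpha^{2s-2}$, so $\hat\lambda_2\ge\alpha^4/5$.

The two cases differ by a factor of at least $\alpha^2/(10g^2)$, while $L=O(d^2+d\log\alpha)$. Take $\alpha=2^{d^j}$ with a constant $j>1/c$, and apply Lemma~\ref{lem:clock}. \qed

\end{document}
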